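# Tail Risk in FlipDyn Games with Fixed Feedback Laws: A Sharp Variance Bound and a Fourth-Power Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the FlipDyn game, a defender and an adversary pay to take over a dynamical system, and the Nash equilibrium (NE) randomizes who is in control. Existing results describe the expected cost. We ask how heavy the tails of the realized cost and state are. We assume that both feedback laws are fixed and that the adversary's takeover cost never exceeds the net running cost. We prove four results.

(i) For arbitrary deterministic dynamics and any horizon, the NE variance of the total cost is at most one third of the squared saddle-point value. This constant is optimal.

(ii) Consider a time-invariant linear system of any dimension with positive definite quadratic costs, a strict form of the cost assumption, and a stabilizing defender who starts in control. The $\ell_2$ norm of the trajectory has a fourth moment bounded uniformly in the horizon. No higher moment is bounded if the adversary's loop does not drive the initial state to zero.

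(iii) Add nondegenerate i.i.d. noise with all moments finite, and let the adversary's loop have spectral radius above one. Near the end of a long horizon, the state then exceeds a level $r$ with probability of order exactly $r^{-4}$, whatever the dimension and the eigenvalues.

(iv) For a scalar system whose adversary loop is marginally stable, the exponent is six.

## I. Introduction

An adversary who seizes the actuators of a cyber-physical system can cause damage that grows exponentially with the length of the intrusion. A defense against such an adversary may have a small expected cost and still permit rare, very large excursions. An operator who deploys an equilibrium strategy therefore needs to know the distribution of the outcome as well as its mean.

The FlipIt game [3] models takeovers of a static resource. Banik and Bopardikar attached dynamics to the resource in FlipDyn [2]. In [1], they gave the NE takeover recursion for general dynamics and designed feedback gains for linear-quadratic (LQ) problems. The framework has since been extended to graphs [4] and to cooperative takeovers [5]. These works compute strategies and expected costs. Above dimension one, the value of the adversarial game is generally not quadratic, so [1], [2] approximate it and examine stability numerically. In contrast, we study the distribution of play under the exact NE, without computing its value function.

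Randomly switched linear systems often have power-law tails, as shown by Kesten [6], Goldie [7] and de Saporta [8]. Related results for lossy networks appear in [9], [10], and [11] gives an overview. There the switching law is prescribed, and the tail exponent varies with the eigenvalues and the switching probabilities. In FlipDyn, the players choose these probabilities in response to the state and the remaining horizon, so those theorems do not apply. We show that this choice fixes the exponent. Randomized attacks also arise in controller-jammer games [12], and the idea that optimized designs produce power laws is due to Carlson and Doyle [13]. We know of no earlier plant-independent tail exponent for a security game with dynamics.

Three of our tools are classical. The stage game has the indifference structure of an inspection game [14]. The variance of a total cost decomposes into one-step variances [15]. A value function serves as a stochastic Lyapunov function [16], which for LQ problems controls second moments of the state. Our starting point is that in a noise-free FlipDyn game with non-negative stage costs, the *square* of the value is also a Lyapunov function.

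Under the assumptions stated in Sections II and IV, the contributions are as follows.

1. **A sharp variance bound for any deterministic system.** The total cost $J$ and the saddle-point value $V_1$ satisfy $\operatorname{Var}J\le V_1^2/3$. The constant is optimal, and no constant works if the cost assumption is weakened by any fixed factor.
2. **The critical moment for linear systems.** With a stabilizing defender, the NE trajectory is bounded in fourth moment, however unstable the adversary's loop is. Four is the largest such order.
3. **The tail exponent for a marginal scalar system.** With process noise and an adversary pole of modulus one, the exponent is six.
4. **The tail exponent for $n$-dimensional systems.** With process noise and an exponentially unstable adversary loop, the exponent is four. No common Lyapunov function is needed, and the takeover costs need not be multiples of the identity. The defender can remove this power tail at an arbitrarily small extra cost.

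Section II states the game and its NE. Section III treats general systems, and Section IV treats LQ problems. Section V discusses future directions. The proofs are in the appendices.

## II. Problem Formulation

At each time $k\in\{1,\dots,L\}$, both players observe the state $x_k\in\mathbb R^n$ and the FlipDyn state $\alpha_k\in\{0,1\}$, which names the player in control. The defender (player 0) and the adversary (player 1) simultaneously choose $\pi_k^0,\pi_k^1\in\{0,1\}$, where 1 means *act* and 0 means *idle*. If exactly one player acts, then $\alpha_{k+1}$ is that player. Otherwise $\alpha_{k+1}=\alpha_k$. We call a change of $\alpha$ a *handover*.

As in [1, Theorem 1], the feedback laws $u_k(\cdot)$ and $w_k(\cdot)$ are fixed. Writing $f_k^0,f_k^1$ for the two closed-loop maps, the state satisfies
$$x_{k+1}=f_k^{\alpha_{k+1}}(x_k)+\xi_k .$$
The noise $\xi_k$ is zero until Section IV-B.

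We merge the state cost $g_k$ and the control costs $m_k,n_k$ of [1] into net running costs,
$$h_k^0(x)=g_k(x,0)+m_k(u_k(x)),\qquad h_k^1(x)=g_k(x,1)-n_k(w_k(x)).$$
With takeover costs $d_k$ and $a_k$, the defender minimizes and the adversary maximizes the expectation of
$$J=\sum_{k=1}^{L+1}c_k,\qquad c_k=h_k^{\alpha_k}(x_k)+\pi_k^0d_k(x_k)-\pi_k^1a_k(x_k)\quad(k\le L),$$
where $c_{L+1}=g_{L+1}(x_{L+1},\alpha_{L+1})$.

**Assumption 1** (Non-negative stage costs). For all $k$ and $\alpha$, we have $d_k\ge0$, $h_k^\alpha\ge a_k\ge0$ and $g_{L+1}\ge0$.

Define the *margins* $\mu_k=h_k^{\alpha_k}(x_k)-a_k(x_k)$ and $\mu_{L+1}=c_{L+1}$. Then $c_k\ge\mu_k\ge0$ for all actions.

Let $V_k^\alpha(x)$ be the saddle-point value, and write $V_k=V_k^{\alpha_k}(x_k)$. At a given time and state, we drop arguments and set
$$v^\alpha=\mathbb E\,V_{k+1}^\alpha\big(f_k^\alpha(x)+\xi_k\big),\qquad \Delta=v^1-v^0 .$$
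Then $V^\alpha$ equals $h^\alpha$ plus the value of the matrix game $\Xi^\alpha$, where
$$\Xi^0=\begin{bmatrix}v^0&v^1-a\\ v^0+d&v^0+d-a\end{bmatrix},\qquad \Xi^1=\begin{bmatrix}v^1&v^1-a\\ v^0+d&v^1+d-a\end{bmatrix}.$$
The defender chooses the row, and idling is listed first. Throughout, "the NE" means the following saddle point from [1, Theorem 1].

*Mixed step* ($\Delta>\max\{a,d\}$). If $\alpha=0$, the defender idles with probability $a/\Delta$ and the adversary acts with probability $d/\Delta$. If $\alpha=1$, the defender acts with probability $a/\Delta$ and the adversary idles with probability $d/\Delta$. In both cases a handover has probability $ad/\Delta^2$. With $q=ad/\Delta$,
$$V^0=h^0+v^0+d-q,\qquad V^1=h^1+v^1-a+q. \tag{1}$$

*Pure step* (otherwise). If $\alpha=0$ and $a<\Delta\le d$, only the adversary acts. If $\alpha=1$ and $d<\Delta\le a$, only the defender acts. In the remaining cases both idle.

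By the saddle-point property, $\sum_{t<k}c_t+V_k$ is a supermartingale whenever the defender follows the NE, and a submartingale whenever the adversary does. Unless stated otherwise, both follow it, so $\mathbb EJ=V_1$. We seek the higher moments and the tails of $J$ and $x_k$.

## III. Equilibrium Risk for General Systems

Non-negative costs alone give no variance bound that is uniform in the horizon. Consider $L$ rounds of matching pennies that pay $2^L$ if every round is matched and zero otherwise. The value is $1$, while the equilibrium second moment is $2^L$. The takeover matrices $\Xi^\alpha$ exclude this behavior.

### A. One-step inequality

**Lemma 1.** *Under Assumption 1, fix a time and a state $(x,\alpha)$. Let $V$, $c$ and $\mu$ be the value, stage cost and margin there. Let $v'=v^{\alpha_{k+1}}$ and $\nu=\operatorname{Var}(c+v')$. Then $\nu=(a-q)(d-q)$ in a mixed step, and $\nu=0$ in a pure step. Moreover,*
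$$0\le\mathbb Ev'\le V-\mu,\qquad \mathbb E[v'^2]+3\nu\le (V-\mu)^2. \tag{2}$$

The proof is in Appendix A. In a mixed step, a handover moves the continuation value by $\Delta$ with probability $ad/\Delta^2$. Its mean squared effect is therefore $ad$, whatever is at stake.

### B. Variance of the total cost

**Theorem 1.** *Under Assumption 1, for any noise-free dynamics, horizon and initial state,*
$$\mathbb E\Big[\Big(\sum_{k=1}^{L+1}\mu_k\Big)^2\Big]+3\operatorname{Var}J\le V_1^2. \tag{3}$$
*In particular, for $r>V_1$,*
$$\mathbb P(J\ge r)\le \frac{V_1^2}{V_1^2+3(r-V_1)^2}.$$
*If $\alpha_1=0$ and the first step is mixed, then for every $p\ge1$,*
$$\mathbb EJ^p\ge ad\,(v^1)^{p-2}, \tag{4}$$
*where $a,d,v^1$ are evaluated at the first step.*

The proof is in Appendix B. Theorem 1 turns any upper bound on the value into a tail bound. The next result shows that its constant and its assumption are both sharp.

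**Proposition 1.** *(i) There is a scalar time-invariant LQ game satisfying Assumption 1 in which $\operatorname{Var}J/V_1^2\to1/3$ as $L\to\infty$.*

*(ii) For every $\delta\in(0,1)$, there is a scalar time-invariant LQ game with $h^\alpha=(1-\delta)a$ in which $V_1$ does not depend on $L$ and $\operatorname{Var}J\to\infty$.*

The proof is in Appendix C.

## IV. Equilibrium Risk for LQ Problems

Let $f_k^\alpha(x)=E_\alpha x$, $h_k^\alpha(x)=x^{\mathsf T}Q_\alpha x$, $a_k(x)=x^{\mathsf T}Ax$ and $d_k(x)=x^{\mathsf T}Dx$, with terminal cost $x^{\mathsf T}T_\alpha x$. In the notation of [1], with gains $K$ and $W$,
$$E_0=E+BK,\qquad E_1=E+HW,$$
$$Q_0=G^0+K^{\mathsf T}MK,\qquad Q_1=G^1-W^{\mathsf T}NW .$$

**Assumption 2.** The matrices $A$, $D$, $T_\alpha$ and $Q_\alpha-A$ are positive definite, $E_0$ has spectral radius below one, and $\alpha_1=0$.

The cost weights in the examples of [1] meet these conditions for the denial-of-service adversary $W=0$ used in [2]. They also satisfy $A\prec D$.

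Fix $\epsilon,\Gamma>0$ such that $Q_\alpha-A,\,T_\alpha\succeq\epsilon I$ and $Q_\alpha+D,\,T_\alpha\preceq\Gamma I$. Then, for all actions,
$$\epsilon|x_k|^2\le\mu_k\le c_k\le\Gamma|x_k|^2. \tag{5}$$

### A. Noise-free system

Write $\|x\|_{\ell_2}^2=\sum_{k=1}^{L+1}|x_k|^2$.

**Corollary 1.** *Under Assumption 2 and without noise, for every $L$ and $E_1$,*
$$\mathbb E\|x\|_{\ell_2}^4\le\Big(\frac\Gamma\epsilon\sum_{t\ge0}|E_0^tx_1|^2\Big)^2 .$$
*If $E_1^tx_1\not\to0$, then $\mathbb E\|x\|_{\ell_2}^p\to\infty$ as $L\to\infty$, for every $p>4$.*

The proof is in Appendix B.

**Remark 1.** The fourth moment is a property of the equilibrium pair. An adversary who acts with certainty at a mixed first step leaves $\mathbb EJ$ unchanged, but raises the handover probability to $a/\Delta$. The argument for (4) then gives $\mathbb EJ^p\ge a(v^1)^{p-1}$. If $E_1^tx_1\not\to0$, every moment of $\|x\|_{\ell_2}$ above the second then diverges.

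*A Numerical Example.* Take $n=1$, $E_0=0$, $E_1=2$, $Q_\alpha=2$ and $A=D=T_\alpha=x_1=1$. With $j$ steps left, $\Delta=b_jx^2$, where $b_1=4$ and $b_{j+1}=4(1+b_j+1/b_j)$. The terminal state equals $2^L$ with probability $b_L^{-2}\prod_{j<L}(1-b_j^{-2})$, and is zero otherwise. Its moments are as follows.

| $L$ | $\mathbb E x_{L+1}^2$ | $\mathbb E x_{L+1}^4$ | $\mathbb E x_{L+1}^6$ |
|---|---|---|---|
| 2 | $3.4\times10^{-2}$ | $0.544$ | $8.7$ |
| 5 | $4.7\times10^{-4}$ | $0.479$ | $4.9\times10^{2}$ |
| 10 | $4.6\times10^{-7}$ | $0.478$ | $5.0\times10^{5}$ |

### B. Handover probabilities under process noise

**Assumption 3.** The $\xi_k$ are i.i.d., with mean zero, covariance $\Sigma\succ0$ and all moments finite. They are independent of the players' randomization, and $\xi_k$ is revealed after the actions at time $k$.

From here on, we count time backward. *Step $j$* is the step taken when $j$ steps remain. It leads from $z_j:=x_{L+1-j}$ to $z_{j-1}$. The value $U_j^\alpha:=V_{L+1-j}^\alpha$ and the NE handover probability $\phi_j^\alpha(x)$ at step $j$ do not depend on $L$. Let $\mathcal H_j$ be the event that the first handover occurs at step $j$.

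Let $\rho$ be the spectral radius of $E_1$, and let $\sigma_j=\|E_1^j\|^2$. The expected energy of $j$ steps under the adversary, starting from $x$, is
$$e_j(x)=e_j+\sum_{t=1}^j|E_1^tx|^2,\qquad e_j=\sum_{t=1}^j\sum_{l=0}^{t-1}\operatorname{tr}\big(E_1^l\Sigma (E_1^l)^{\mathsf T}\big). \tag{6}$$

The symbols $C$ and $\kappa$ denote positive constants that may change from line to line. They may depend on the system, the costs, the noise law, $x_1$ and the order of a moment. They never depend on $L$, on the level $r$, or on a running time index. We write $\asymp$ for equality up to such constants, and $\mathbb E[Z;\mathcal H]$ for $\mathbb E[Z\mathbf 1_{\mathcal H}]$.

**Lemma 2.** *Under Assumptions 2 and 3, let $\rho\ge1$. Then:*

*(a) $\phi_j^\alpha(x)\le C(1+|x|)^4/e_j(x)^2$ for all $j\ge1$, $\alpha$ and $x$.*

*(b) $\mathbb E[(1+|z_j|)^p;\mathcal H_j]\le Ce_j^{-2}$ for each $p\ge0$ and all $1\le j\le L$.*

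*(c) There are $R$ and $j_0$ such that $\mathbb P(\mathcal H_j,\,|z_j|\le R)\ge\kappa e_j^{-2}$ for $j_0\le j<L$.*

*(d) If $A\prec D$, then $\sup_{j,x}\phi_j^1(x)<1$.*

The proof is in Appendix D. The lemma says that the probability of a breach is of the order of the inverse square of the energy it would release.

### C. Scalar dynamical system

If $n=1$ and $|E_1|<1$, both loops are contractions, so every moment of $x_k$ is bounded. The case $|E_1|>1$ is covered in Section IV-D. The marginal case has its own exponent.

**Theorem 2.** *Under Assumptions 2 and 3, let $n=1$ and $|E_1|=1$. Then*
$$\mathbb P(|x_k|>r)\le Cr^{-6}\qquad\text{for all }L,\ k\le L+1,\ r\ge1 .$$
*There is an integer $s_0\ge0$ such that for each $s\ge s_0$, with $\kappa$ depending on $s$,*
$$\mathbb P(|x_{L+1-s}|>r)\ge\kappa r^{-6}\qquad\text{for }1\le r\le\kappa\sqrt L .$$
*If $A\prec D$, one can take $s_0=0$.*

The proof is in Appendix E.

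### D. $n$-dimensional system

With noise, Lemma 1 controls only the averaged continuation value $v'$. Switching between $E_0$ and $E_1$ can amplify a disturbance much faster than either matrix alone. The following result shows that, up to a small relative error, the value is insensitive to this amplification.

**Lemma 3.** *Under Assumptions 2 and 3, let $\bar\rho>\rho>1$ and $\delta>0$. There is $C$, depending on $\bar\rho$ and $\delta$, such that for all $j,\alpha,x,y$,*
$$U_j^\alpha(x+y)\le(1+\delta)U_j^\alpha(x)+C\bar\rho^{\,2j}(1+|y|^2).$$

The proof is in Appendix F. We can now state the fourth-power law.

**Theorem 3.** *Under Assumptions 2 and 3, let $\rho>1$, in any dimension. Then*
$$\mathbb P(|x_k|>r)\le Cr^{-4}\qquad\text{for all }L,\ k\le L+1,\ r\ge1 .$$
*There is an integer $s_0\ge0$ such that for each $s\ge s_0$, with $\kappa$ depending on $s$,*
$$\mathbb P(|x_{L+1-s}|>r)\ge\kappa r^{-4}\qquad\text{for }1\le r\le\kappa\|E_1^L\| .$$
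*If $A\prec D$, one can take $s_0=0$. For fixed $s\ge s_0$ and $L\to\infty$, the moment $\mathbb E|x_{L+1-s}|^p$ is bounded for $0<p<4$, is of order $L$ for $p=4$, and grows exponentially for $p>4$.*

The proof is in Appendix G.

**Remark 2.** The offset $s_0$ is needed in general. Take $n=1$, $E_0=0$, $T_0=T_1$ and $D<T_1E_1^2\le A$. At any nonzero state, the last step leaves the defender in control, so $x_{L+1}=\xi_L$.

The power tail comes from very small savings on defense early in the game, and the defender can give these up.

**Proposition 2.** *In the setting of Theorem 3, fix $s\ge0$. Let the defender act at every step $j>s$ and follow the NE afterwards. Against every adversary,*
$$\mathbb EJ\le V_1+C/\sigma_s,$$
*with $C$ independent of $s$. Moreover, each moment of $|x_k|$ is bounded uniformly in $k$, $L$ and the adversary's strategy.*

The proof is in Appendix H.

## V. Conclusion and Future Directions

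For fixed feedback laws and non-negative stage costs, the NE cost of a noise-free FlipDyn game has variance at most one third of its squared mean. For the LQ systems of Section IV, the same one-step inequality makes the fourth moment critical. Under process noise, the tail exponent is four for every exponentially unstable adversary loop, and six for a marginal scalar loop.

Two cases remain open. The first is the tail exponent for marginal systems in dimension above one. The second concerns jointly optimized feedback laws, where the adversary's control cost may violate Assumption 1. Proposition 1(ii) shows that some substitute for that assumption would be needed.

## Appendix A: Proof of Lemma 1

Assumption 1 gives $v^0,v^1\ge0$. Since $V=\mathbb E(c+v')$ and $c\ge\mu$, the first part of (2) holds. In a pure step, $c$ and $v'$ are deterministic, which gives the rest.

In a mixed step, let $I$ and $I'$ be the indicators of the two actions that together cause a handover. They are independent, with means $a/\Delta$ and $d/\Delta$. Expanding and using (1),
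$$c+v'-V=\pm\Delta\,(I-a/\Delta)(I'-d/\Delta),$$
with the plus sign for $\alpha=0$. Hence
$$\nu=ad(1-a/\Delta)(1-d/\Delta)=(a-q)(d-q).$$
This identity does not use $h^\alpha\ge a$. Note that $0\le q\le\min\{a,d\}$.

*Case $\alpha=0$.* Here $V-\mu=v^0+a+d-q$ and $\mathbb E[v'^2]=(v^0)^2+2qv^0+ad$. Therefore
$$(V-\mu)^2-\mathbb E[v'^2]-3\nu=(a-d)^2+(2v^0+q)(a+d-2q)\ge0 .$$

*Case $\alpha=1$.* Here $V-\mu=v^1+q$ and $\mathbb E[v'^2]=(v^1)^2-2qv^1+ad$. Since $qv^1=qv^0+ad$,
$$(V-\mu)^2-\mathbb E[v'^2]=4qv^0+3ad+q^2\ge3\nu. \tag{7}$$
This proves (2). ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

*Theorem 1.* Without noise there are finitely many trajectories, and $V_{k+1}=v'$. The difference $J-V_1$ is the sum of the martingale increments $c_k+V_{k+1}-V_k$. Hence
$$\operatorname{Var}J=\sum_{k=1}^L\mathbb E\nu_k. \tag{8}$$
Let $S_k=\sum_{t<k}\mu_t$, and let $\mathbb E_k$ denote expectation given the history before the actions at time $k$. The sum $S_{k+1}\ge0$ is known at that moment. By (2),
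$$\mathbb E_k(S_{k+1}+V_{k+1})^2\le(S_{k+1}+V_k-\mu_k)^2-3\nu_k=(S_k+V_k)^2-3\nu_k .$$
Summing over $k$ and using $V_{L+1}=\mu_{L+1}$ gives (3). The tail bound follows from Cantelli's inequality.

For (4), a handover at the first step has probability $ad/\Delta^2\ge ad/(v^1)^2$. Given this handover, $J$ has mean at least $v^1$. Jensen's inequality completes the proof. ∎

*Corollary 1.* A player in control who always acts keeps control. By (5), this gives $V_1\le\Gamma\sum_{t\ge0}|E_0^tx_1|^2$. The upper bound then follows from (3) and (5).

The same observation shows that, at the first step, $v^0$ is bounded in $L$ and $v^1\ge\epsilon\sum_{t=1}^L|E_1^tx_1|^2$. If $E_1^tx_1\not\to0$, then $v^1\to\infty$ and $ad>0$, so the first step is mixed for large $L$. Now apply (4) with exponent $p/2>2$, and use $J\le\Gamma\|x\|_{\ell_2}^2$. ∎

## Appendix C: Proof of Proposition 1

In both games, $f^0=0$, $a=d=x^2$, $x_1=1$ and $\alpha_1=1$. After a handover, all states and costs vanish, so $v^0=0$.

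(i) Take $f^1(x)=x$, $h^\alpha=x^2$ and terminal cost $2x^2$. By (1), the value with $j$ steps left and the adversary in control is $p_j$, where $p_0=2$ and $p_j=p_{j-1}+1/p_{j-1}$. Thus $p_L^2\ge4+2L$.

While the adversary is in control, $\mu=0$ and $q=p_j-p_{j-1}$. By the identity in (7),
$$V_k^2-\mathbb E_kV_{k+1}^2-3\nu_k=3+q^2-3(1-q)^2\le6q .$$
Sum over $k$, and use (8) and $V_{L+1}\le2$. This gives $3\operatorname{Var}J\ge p_L^2-6p_L$. Since $V_1=p_L\to\infty$, this and (3) prove the claim.

(ii) Fix $b>2/\delta$, and set $p=b-\delta+1/b$. Take $f^1(x)=\sqrt{b/p}\,x$, $h^\alpha=(1-\delta)x^2$ and terminal cost $px^2$. Induction in (1) gives $V_k^1(x)=px^2$ and $\Delta=bx^2$ for every $k$.

Each step multiplies $\mathbb Ex_k^2$ by $(b/p)(1-b^{-2})$, which exceeds one because $b>2/\delta$. By (8),
$$\operatorname{Var}J=(1-1/b)^2\sum_{k\le L}\mathbb Ex_k^4\to\infty .$$
This proves the second claim. ∎

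## Appendix D: Proof of Lemma 2

Consider three strategies. A defender who always acts keeps $\alpha=0$. An adversary who always acts keeps $\alpha=1$. A defender who never acts leaves $\alpha=1$ unchanged. With (5) and the stability of $E_0$, they give, at step $j$ and state $x$,
$$U_j^0(x)\le C(|x|^2+j),\qquad v^0\le C(|x|^2+j),\qquad \epsilon e_j(x)\le v^1\le\Gamma e_j(x). \tag{9}$$
We have $1\le\sigma_l\le C\sigma_{l-1}$, and the trace in (6) is $\asymp\sigma_l$. Hence $e_j\ge\kappa j^2$ and $e_j(x)\le C(1+|x|^2)e_j$.

The term $Cj$ in (9) is thus at most $\frac\epsilon2e_j$ plus a constant, so $\Delta\ge\frac\epsilon2e_j(x)-C(1+|x|^2)$. Since $a,d\le\Gamma|x|^2$, there is $C_0$ such that
$$e_j(x)\ge C_0(1+|x|)^2\ \Longrightarrow\ \text{the step is mixed and }\ \tfrac\epsilon4e_j(x)\le\Delta\le\Gamma e_j(x). \tag{10}$$

(a) If the premise of (10) holds, use $\phi_j^\alpha=ad/\Delta^2$. Otherwise the claimed bound exceeds one as soon as $C\ge C_0^2$.

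(b) Let $\bar z_j$ be the trajectory that uses $E_0$ throughout, with the same noise. All its moments are bounded uniformly in $j$ and $L$. It agrees with $z_j$ if no handover precedes step $j$. By (a), the expectation in question is at most $Ce_j^{-2}\,\mathbb E(1+|\bar z_j|)^{p+4}$.

(c) For $j<L$, we have $\mathbb E|\bar z_j|^2\ge\operatorname{tr}\Sigma$. The Paley–Zygmund and Markov inequalities give $r_0,R,\kappa_0>0$ with
$$\mathbb P(r_0\le|\bar z_j|\le R)\ge2\kappa_0 .$$
By (b), a handover precedes step $j$ with probability at most $C\sum_{l>j}l^{-4}$. This is below $\kappa_0$ for large $j$.

So, with probability at least $\kappa_0$, step $j$ is reached without a handover and with $r_0\le|z_j|\le R$. For large $j$, (10) then applies, with $ad\ge\kappa$ and $\Delta\le Ce_j$.

(d) Choose $\gamma<1$ with $A\preceq\gamma D$. The pure case $d<\Delta\le a$ cannot occur. In a mixed step, $ad/\Delta^2\le\gamma$. ∎

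## Appendix E: Proof of Theorem 2

Here $e_j(x)=jx^2+\Sigma j(j+1)/2$, so $e_j\asymp j^2$.

*Upper bound.* Since $\mathbb E\xi=0$, for $|b|\le1$ we have $\mathbb E(bx+\xi)^8\le x^8+C(1+x^6)$. Condition on the history through the actions at step $j$, and let $\beta_t=(1+\mathbb Ez_{j-t}^8)^{1/4}$. Jensen's inequality gives $\beta_{t+1}^4\le\beta_t^4+C\beta_t^3$, and so $\beta_{t+1}\le\beta_t+C$.

For $l<j$, the conditional eighth moment of $z_l$ is therefore at most $C(z_j^8+j^4)$. Lemma 2(b) yields $\mathbb E[z_l^8;\mathcal H_j]\le C$ and $\mathbb P(\mathcal H_j)\le Cj^{-4}$. With $\bar z$ as in Appendix D,
$$\mathbb P(|z_l|>r)\le\mathbb P(|\bar z_l|>r)+C\sum_{j\ge1}\min\{j^{-4},r^{-8}\}\le Cr^{-6}.$$

*Lower bound.* On $\mathcal H_j$, let $y_l$, $l\le j$, be the continuation from $y_j=z_j$ that uses $E_1$ throughout, with the same noise. Given this path, the adversary keeps control through steps $j-1,\dots,s+1$ with probability
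$$\prod_{s<l<j}\big(1-\phi_l^1(y_l)\big), \tag{11}$$
and in that case $z_s=y_s$.

By Lemma 2(a), $\phi_l^1\le C/l^2$. So there is $s_0$ such that (11) is at least $1/2$ for $s\ge s_0$. If $A\prec D$, Lemma 2(d) bounds the finitely many remaining factors, and (11) is at least $\kappa$ for every $s\ge0$.

Given $z_j$ with $|z_j|\le R$, and $j>s$, we have $\mathbb Ey_s^2\ge(j-s)\Sigma$ and $\mathbb Ey_s^4\le C(j-s)^2$. By the Paley–Zygmund inequality, there is $C_1\ge\max\{j_0,1\}$, depending on $s$, such that $|y_s|>r$ has conditional probability at least $\kappa$ whenever $j\ge C_1r^2$. If $2C_1r^2<L$, Lemma 2(c) gives
$$\mathbb P(|z_s|>r)\ge\kappa\sum_{C_1r^2\le j\le2C_1r^2}j^{-4}\ge\kappa r^{-6}.$$
This proves the lower bound. ∎

## Appendix F: Proof of Lemma 3

We use the standard device of playing two copies of a game together. In this proof, time runs forward over $t=0,\dots,j$. The copies $x_t$ and $\tilde x_t=x_t+y_t$ start at $x$ and $x+y$. They share the FlipDyn state, the actions and the noise, so $y_{t+1}=E_{\alpha_{t+1}}y_t$.

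The defender follows its NE strategy evaluated at $x_t$. The adversary follows its NE strategy evaluated at $\tilde x_t$. Let $c_t$ and $\tilde c_t$ be the costs in the two copies, and write $U=U_j^\alpha(x)$. The defender's guarantee and (5) give
$$\epsilon\,\mathbb E\sum_{t\le j}|x_t|^2\le\mathbb E\sum_{t\le j}c_t\le U. \tag{12}$$
The adversary's guarantee gives, for every stopping time $\tau\le j$,
$$U_j^\alpha(x+y)\le\mathbb E\Big[\sum_{t<\tau}\tilde c_t+U_{j-\tau}^{\alpha_\tau}(\tilde x_\tau)\Big]. \tag{13}$$

Let $\tau_i$ be the $i$th time $t<j$ with $\alpha_t=0$, and set $\tau_i=j$ if there is none. Fix an integer $m$. By (12), some $\tau\in\{\tau_1,\dots,\tau_m\}$ satisfies
$$\mathbb E[|x_\tau|^2;\tau<j]\le U/(\epsilon m).$$

On $\{\tau<j\}$, (9) bounds the last term of (13) by $C_1(|x_\tau|^2+|y_\tau|^2+j)$, with $C_1$ independent of $m$. On $\{\tau=j\}$, that term is $\tilde c_j$. Given the actions, each cost is a positive quadratic form bounded by $\Gamma I$. Hence
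$$\tilde c_t\le(1+\delta/2)c_t+(1+2/\delta)\Gamma|y_t|^2 .$$
Taking $m\ge2C_1/(\epsilon\delta)$ and substituting in (13), we obtain
$$U_j^\alpha(x+y)\le(1+\delta)U+C_1j+C\,\mathbb E\sum_{t\le\tau}|y_t|^2 .$$

For $t\le\tau$, the matrix product that defines $y_t$ has at most $m$ factors $E_0$, which separate at most $m+1$ powers of $E_1$. Since $\|E_1^l\|\le C\bar\rho^{\,l}$ and $\bar\rho>1$, we get $|y_t|\le C\bar\rho^{\,t}|y|$. Finally, $j\le C\bar\rho^{\,2j}$. ∎

## Appendix G: Proof of Theorem 3

The Jordan form gives $\sigma_j\asymp(1+j)^{2b}\rho^{2j}$ for some integer $b\ge0$. Together with (6), this yields, for $j\ge1$ and $0\le i\le j$,
$$\sigma_{j-i}\le C\rho^{-2i}\sigma_j,\qquad \rho^{2j}\le\sigma_j\le C\sigma_{j-1}, \tag{14}$$
$$e_j\asymp\sigma_j,\qquad e_j(x)\ge\kappa(\sigma_j+|E_1^jx|^2). \tag{15}$$

**i) A coarse bound after the defender regains control.** Suppose play starts at $(y,0)$ with $i$ steps left. We claim that
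$$\mathbb E\max_{l\le i}|z_l|^4\le C\rho^{2i}\big(|y|^4+\rho^{4i}\big). \tag{16}$$
Choose $\delta>0$ and $\bar\rho>\rho$ with $(1+\delta)^2(\bar\rho/\rho)^4<\rho^2$. Let $\mathcal U_l$ be the value at the state reached when $l$ steps remain.

At step $l$, let $\alpha'$ be the new FlipDyn state, $\xi$ the noise, and $\xi'$ an independent copy of $\xi$. Apply Lemma 3 at the point $E_{\alpha'}z_l+\xi'$ with perturbation $\xi-\xi'$, and average over $\xi'$. This gives
$$\mathcal U_{l-1}\le(1+\delta)v'+C\bar\rho^{\,2l}(1+|\xi|^2).$$
By Lemma 1 and Minkowski's inequality,
$$\|\mathcal U_{l-1}\|_{L^2}\le(1+\delta)\|\mathcal U_l\|_{L^2}+C\bar\rho^{\,2l}.$$
Iterating from the bound (9) on $\mathcal U_i$, we get $\|\mathcal U_l\|_{L^2}\le C(1+\delta)^i(|y|^2+\bar\rho^{\,2i})$ for all $l\le i$. Since $\mathcal U_l\ge\epsilon|z_l|^2$, squaring and summing over the $i+1$ values of $l$ proves (16).

**ii) Upper bound.** On $\mathcal H_j$, let $X=\max_{l<j}|z_l|$. Set $X=0$ if no handover occurs. For $1\le i<j$, let $\mathcal H_{j,i}\subset\mathcal H_j$ be the event that the second handover occurs at step $i$. Let $\mathcal H_{j,0}\subset\mathcal H_j$ be the event that there is no second handover.

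Define the continuation $y_l$ as in Appendix E, and let $Y_i=1+\max_{i\le l\le j}|y_l|$. Conditionally on $\mathcal H_j$ and $z_j$, Minkowski's inequality and (14) give
$$\|y_l\|_{L^p}\le C\sqrt{\sigma_{j-l}}\,(1+|z_j|). \tag{17}$$
Summing over $l$ and applying Lemma 2(b),
$$\mathbb E[Y_i^p;\mathcal H_j]\le C\sigma_{j-i}^{p/2}\,\sigma_j^{-2}. \tag{18}$$

Let $i\ge1$, and suppose the adversary has kept control from step $j$ up to step $i$. Then $z_l=y_l$ for $i\le l\le j$. By Lemma 2(a), (14) and (15), a handover at step $i$ has conditional probability at most $\min\{1,CY_i^4\rho^{-4i}\}$.

Given this handover, we apply (16) from $z_{i-1}=E_0y_i+\xi$. It bounds the conditional mean of $X^4$ by $C\rho^{2i}(Y_i^4+\rho^{4i})$. The product of these two bounds is at most $C\rho^{2i}Y_i^4$. By (18) and (14),
$$\mathbb E[X^4;\mathcal H_{j,i}]\le C\rho^{-2i}. \tag{19}$$
This also holds for $i=0$, where $X\le Y_0$.

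Next, let $\Lambda=\max\{\|E_0\|,\|E_1\|\}>1$. On $\mathcal H_{j,i}$, we have $X\le\Lambda^i(Y_i+\sum|\xi|)$, where the sum runs over the last $i$ steps. These noise terms are independent of $Y_i$ and $\mathcal H_j$. Hence (18) gives
$$\mathbb E[X^6;\mathcal H_{j,i}]\le C(2\Lambda)^{6i}\sigma_j. \tag{20}$$

Choose $\theta\in(0,1)$ so small that $\rho^{-2(1-\theta)}(2\Lambda)^{6\theta}<1$. Interpolating between (19) and (20) by Hölder's inequality, and summing over $i$, we get
$$\mathbb E[X^{4+2\theta};\mathcal H_j]\le C\sigma_j^\theta .$$
Let $j^*$ be the largest index with $\sigma_{j^*}\le r^2$. Markov's inequality, Lemma 2(b) and (14) give
$$\mathbb P(X>r)\le Cr^{-4-2\theta}\sum_{j\le j^*}\sigma_j^\theta+C\sum_{j>j^*}\sigma_j^{-2}\le Cr^{-4}.$$
Since $|z_l|\le\max\{|\bar z_l|,X\}$, the upper tail bound follows. Summing (19) over $i$ and $j$ also gives $\mathbb E|z_l|^4\le CL$.

**iii) Lower bound.** Condition on $\mathcal H_j$ and on $z_j$, with $|z_j|\le R$. For $0\le l<j$, put $\zeta_l=E_1^ly_l$. The difference $\zeta_0-\zeta_l$ is the contribution of the last $l$ noise terms to $y_0$. Together with (17), this gives
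$$\mathbb E|\zeta_0-\zeta_l|^2\le C\sigma_l,\qquad \mathbb E|\zeta_0|^4\le C\sigma_j^2 .$$
The noise at step $j$ alone gives $\mathbb E|\zeta_0|^2\ge\kappa\sigma_j$. By the Paley–Zygmund inequality, there are $\kappa_1,\kappa_2>0$ with
$$\mathbb P(|\zeta_0|^2\ge4\kappa_1\sigma_j)\ge2\kappa_2 .$$

By (14) and (17), the variable
$$Z=\sum_{l<j}\Big(\rho^{j-l}\,\frac{|\zeta_0-\zeta_l|^2}{\sigma_j}+\rho^{2l}\,\frac{(1+|y_l|)^4}{\sigma_j^2}\Big)$$
has mean at most $C$. So, for some $C_1$, the event
$$\mathcal G=\{|\zeta_0|^2\ge4\kappa_1\sigma_j,\ Z\le C_1\}$$
has probability at least $\kappa_2$. Given $z_j$, this event depends only on the noise.

Fix an integer $t\ge1$ with $C_1\rho^{-t}\le\kappa_1$. On $\mathcal G$, we have $|\zeta_l|^2\ge\kappa_1\sigma_j$ for $l\le j-t$. For $j-t<l<j$, (14) gives $\sigma_l\ge\kappa\sigma_j$. In either case, (15) gives $e_l(y_l)\ge\kappa\sigma_j$ when $l\ge1$. Lemma 2(a) and $Z\le C_1$ now yield
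$$\phi_l^1(y_l)\le C\rho^{-2l}\quad\text{on }\mathcal G,\qquad 1\le l<j .$$

Hence there is $s_0$ such that, on $\mathcal G$, the product (11) is at least $1/2$ for $s\ge s_0$. If $A\prec D$, Lemma 2(d) shows that it is at least $\kappa$ for every $s\ge0$.

When the adversary keeps control, $|z_s|=|y_s|\ge|\zeta_s|/\|E_1^s\|$. Let $j_1=\max\{j_0,s+t\}$. Removing the conditioning with Lemma 2(c), we find $\kappa_3>0$, depending on $s$, such that
$$\mathbb P\big(|z_s|\ge\kappa_3\sqrt{\sigma_j}\big)\ge\kappa\sigma_j^{-2}\qquad\text{for }j_1\le j<L .$$
Given $r\ge1$, take the least $j\ge j_1$ with $\kappa_3\sqrt{\sigma_j}>r$. By (14), $\sigma_j\le Cr^2$. Also $j<L$ whenever $r\le\kappa\|E_1^L\|$ with $\kappa$ small enough. This proves the lower tail bound.

**iv) Moments.** Integrating the upper tail bound handles $p<4$. For large $L$, integrating the lower bound gives $\mathbb E|z_s|^4\ge\kappa L$, which matches the bound in part ii). For $p>4$, it gives $\mathbb E|z_s|^p\ge\kappa\|E_1^L\|^{p-4}$. ∎

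## Appendix H: Proof of Proposition 2

At each step $j>s$, the state is $(\bar z_j,0)$, whatever the adversary does. The conditional mean increment of $\sum_{t<k}c_t+V_k$ at that step is at most $h^0+d+v^0-U_j^0$. This quantity equals $q$ in a mixed step and is at most $d$ in a pure step.

If the premise of (10) holds, then $q\le C|\bar z_j|^4/e_j$. If it fails, then $d\le C(1+|\bar z_j|)^4/e_j$, and $q\le d$ whenever the step is mixed. During the last $s$ steps, the process is a supermartingale. By (14) and (15),
$$\mathbb EJ-V_1\le C\sum_{j>s}\sigma_j^{-1}\le C/\sigma_s .$$

For $l\ge s$, we have $z_l=\bar z_l$. The remaining states arise from at most $s$ further steps, each of which multiplies the norm by at most $\Lambda$ and adds one noise term. All moments are therefore bounded uniformly. ∎
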